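# A Short Proof of Stable Offline Value Function Learning with Bisimulation-based Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline value function learning estimates the action-values of a target policy from data that other policies collected. Whether the estimates converge depends on the state-action features. Pavse, Chen, Xie and Hanna (2025) proved that least-squares policy evaluation (LSPE) is stable under their kernel representations for offline policy evaluation (KROPE). In this work, we give a simpler proof, which takes a few lines and quotes no auxiliary result. The KROPE equation is a sum of squares, and this forces the expected next features into the span of the current features. The regression in LSPE is then exact, so every eigenvalue of the LSPE iteration is the discount factor $\gamma$ times an eigenvalue of a stochastic matrix. The argument also: 1) improves the known bound $\sqrt\gamma$ on the spectral radius to its exact value $\gamma$, and 2) yields the Bellman completeness theorem of the same paper, which previously had a separate and much longer proof.

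## 1. Introduction

Bootstrapped value estimates in reinforcement learning (RL) can diverge when linear features are combined with off-policy data (Baird, 1995). One remedy is to choose features for which divergence is impossible (Ghosh & Bellemare, 2020).

Pavse et al. (2025) obtained such features from a bisimulation-based kernel. Their main theorem says that, under KROPE features, the iteration matrix of LSPE has spectral radius below $1$. They prove it by converting the kernel equation into an inequality between products of covariance matrices of the data. Yet the kernel depends only on the environment and the target policy, and the resulting bound is the same for every data distribution. This suggests the following question:

<p align="center"><b><i>Can the stability of KROPE be proved without analyzing the covariance of the data?</i></b></p>

We show that it can. Our contributions are as follows:

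1. We prove the stability theorem from one orthogonality argument, with the bound $\gamma$ in place of $\sqrt\gamma$ (Section 3.2).
2. We deduce the Bellman completeness theorem from the same argument, and show that the linear span of the features is Bellman complete with no injectivity assumption on the rewards (Section 3.3).
3. We conclude that LSPE with these features is exact value iteration (Section 3.3).

## 2. Background

This section fixes the setting, which is that of the theoretical results of Pavse et al. (2025), and reviews earlier work.

### 2.1 Problem Setup and Notation

Let $\mathcal X$ be the finite set of state-action pairs of a Markov decision process with discount factor $\gamma\in[0,1)$. The reward vector $r\in\mathbb R^{\mathcal X}$ has entries in $[r_{\min},r_{\max}]$, and $R:=r_{\max}-r_{\min}>0$. The target policy $\pi_e$ induces a row-stochastic transition matrix on $\mathcal X$, which we write as $P:=P^{\pi_e}$. The Bellman operator is $\mathcal Tf:=r+\gamma Pf$, and its fixed point is the action-value function $q^{\pi_e}$.

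A representation is a map $\phi:\mathcal X\to\mathbb R^d$. We identify it with the matrix $\Phi\in\mathbb R^{|\mathcal X|\times d}$ whose rows are $\phi(x)^\top$, and write $\operatorname{Span}(\Phi)$ for its column space. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$.

### 2.2 Offline Policy Evaluation and Stable Representations

Let $\mu$ be the distribution of state-action pairs in the offline data, and let $D:=\operatorname{diag}(\mu)$. The feature covariance and cross-covariance are $\Phi^\top D\Phi$ and $\Phi^\top DP\Phi$. Pavse et al. denote them by $\mathbb E[\Phi^\top\Phi]$ and $\mathbb E[\Phi^\top P^{\pi_e}\Phi]$.

**Least-Squares Policy Evaluation.** LSPE (Nedić & Bertsekas, 2003) repeatedly regresses the Bellman target on the features:

$$\theta_{t+1}=(\Phi^\top D\Phi)^{-1}\Phi^\top D\,(r+\gamma P\Phi\theta_t). \tag{1}$$

As in the original theorem, statements about LSPE presuppose that this inverse exists. In particular, $\Phi$ is then injective. The iteration matrix of (1) is

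$$L:=(\Phi^\top D\Phi)^{-1}\Phi^\top D\,(\gamma P\Phi). \tag{2}$$

**Definition 1 (Stability).** $\Phi$ *stabilizes* LSPE if (1) has a fixed point $\theta_{\mathrm{LSPE}}$ to which the iterates converge from every $\theta_0\in\mathbb R^d$.

### 2.3 Related Works

**Bisimulation-based Representations.** Castro et al. (2023) introduced a behavioral similarity kernel on states. Pavse et al. (2025) adapted it to state-action pairs and proved the two theorems that we revisit. Theirs are the only earlier proofs we know of.

For stability, they first show that the reward kernel is positive semidefinite, by splitting it into two minimum kernels and quoting a result on such kernels. Two congruence transformations of the kernel equation then give $LL^\top\preceq\gamma I$, from which they pass to the eigenvalues of $L$. We also use positivity of the reward kernel, but check it directly, and we need neither the transformations nor the matrix inequality.

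For Bellman completeness, they use six auxiliary results. These concern maximum mean discrepancy, kernel embeddings, definiteness of kernels, and an adaptation of a theorem of Chen & Jiang (2019) on bisimulations. We invoke none of them.

**Invariant Representations.** It is known that features whose span is invariant under $P$ behave well. Parr et al. (2008) studied their approximation error. Ghosh & Bellemare (2020, Theorem 4.1) proved that orthogonal invariant features inherit their eigenvalues from $P$ and therefore stabilize TD(0). The last step of our stability proof is their idea. Similarly, Perdomo et al. (2022) show that Bellman completeness implies that $L$ has spectral radius below $1$. Our contribution is the observation that the KROPE equation itself forces invariance.

**Classical Tools.** The orthogonality step is a finite-dimensional case of the range inclusion lemma of Douglas (1966). In linear systems theory, the same reasoning shows that the range of a controllability Gramian is an invariant subspace. Writing the triangular kernel as an overlap of intervals is also classical. We prove these steps where we use them.

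## 3. Kernel Representations Span an Invariant Subspace

We recall the KROPE kernel and then state the results. Complete proofs are in Appendix A.

### 3.1 KROPE Kernel

The short-term similarity of $x,y\in\mathcal X$ is

$$K_1(x,y):=1-\frac{|r(x)-r(y)|}{R}.$$

The KROPE kernel $k^{\pi_e}$ adds the discounted similarity of independently drawn successors. As a matrix, it is the solution $K$ of $K=K_1+\gamma PKP^\top$.

**Definition 2 (KROPE Representations; Pavse et al., 2025).** $\Phi$ is a *KROPE representation* if $\phi(x)^\top\phi(y)=k^{\pi_e}(x,y)$ for all $x,y\in\mathcal X$, that is,

$$\Phi\Phi^\top=K_1+\gamma\,(P\Phi)(P\Phi)^\top. \tag{3}$$

**Remarks on the Definition.** Pavse et al. display (3) with an expectation over the data around each term. Their definition also stipulates $\phi(x)^\top\phi(y)=k^{\pi_e}(x,y)$, so the entrywise form (3) is not an additional hypothesis.

Theorem 1 below also applies if (3) is required only for $x,y$ in the support of $\mu$. Their coverage assumption is that $\mu(s,a)>0$ whenever $\pi_e(a\mid s)>0$. Under it, every transition of $P$ lands in the support of $\mu$, so we may replace $\mathcal X$ by this support without changing $L$. We make no other use of coverage.

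### 3.2 Stability of KROPE Representations

The following is Theorem 1 of Pavse et al. (2025), with a sharper constant.

> **Theorem 1.** If $\Phi$ is a KROPE representation, then the spectral radius of $L$ is at most $\gamma<1$, and $\Phi$ stabilizes LSPE.

The reason is that both terms on the right of (3) are Gram matrices, so they cannot cancel. A vector orthogonal to the features must therefore be orthogonal to the discounted next features. Hence (2) regresses a target that already lies in $\operatorname{Span}(\Phi)$. Such a regression is exact however the data are weighted, which gives $\Phi L=\gamma P\Phi$.

### 3.3 Connection to Bellman Completeness

A function class is *Bellman complete* if $\mathcal T$ maps it into itself. Define

$$d_{\mathrm{KROPE}}(x,y):=k^{\pi_e}(x,x)+k^{\pi_e}(y,y)-2k^{\pi_e}(x,y).$$

The *KROPE abstraction* places $x$ and $y$ in the same group exactly when $d_{\mathrm{KROPE}}(x,y)=0$. Its function class $\mathcal F$ consists of the functions $\mathcal X\to[\frac{r_{\min}}{1-\gamma},\frac{r_{\max}}{1-\gamma}]$ that are constant on each group.

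> **Theorem 2.**
> (a) For every KROPE representation $\Phi$, the class $\operatorname{Span}(\Phi)$ is Bellman complete.
> (b) The reward is constant on each group of the KROPE abstraction. If distinct groups have distinct rewards, then $\mathcal F$ is Bellman complete.

Part (b) is Theorem 2 of Pavse et al. (2025), without their requirement that rewards avoid the endpoints of their range. Part (a) shows that the linear class, which is the one LSPE uses, needs no injectivity assumption. It also identifies the limit of LSPE.

> **Corollary 1.** If $\Phi$ is a KROPE representation, then the LSPE iterates satisfy $\Phi\theta_{t+1}=\mathcal T(\Phi\theta_t)$, and so
> $$\|\Phi\theta_t-q^{\pi_e}\|_\infty\le\gamma^t\,\|\Phi\theta_0-q^{\pi_e}\|_\infty .$$
> Moreover, the spectral radius of $L$ equals $\gamma$.

> **Takeaway: Why KROPE Is Stable.** The Bellman operator never leaves the span of KROPE features. LSPE therefore performs value iteration, and the data distribution has no effect on its iterates.

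## 4. Limitations and Future Work

Like the original theorems, ours concern exact solutions of (3) and the expected update (1). They do not cover sampling error or the convergence of the algorithm that learns $\Phi$. Exactness is a demanding condition: by Lemma 2 in the appendix, $d$ must be at least the number of distinct reward values. A natural next question is how much invariance survives in low-dimensional features that satisfy (3) only approximately.

## 5. Conclusion

We gave a short proof that KROPE representations stabilize LSPE, based on the invariance of their span under the discounted transition matrix. Together with the fact that this span contains every function of the reward, invariance also accounts for Bellman completeness and for convergence to the true action-value function at rate $\gamma$.

## A. Theoretical Results

Section A.1 is the entire proof of the main theorem. Section A.2 reuses it for the remaining results.

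### A.1 KROPE Stability

**Theorem 1.** *If $\Phi$ is a KROPE representation, then the spectral radius of $L$ is at most $\gamma<1$, and $\Phi$ stabilizes LSPE.*

*Proof.* Let $\chi_x$ be the indicator function of the unit interval with left endpoint $r(x)/R$. Since $|r(x)-r(y)|\le R$, two such intervals overlap in length $\int\chi_x\chi_y=K_1(x,y)$. Thus (3) says that for every $v\in\mathbb R^{\mathcal X}$,

$$\|\Phi^\top v\|^2=\int_{\mathbb R}\Big(\sum_x v_x\chi_x\Big)^2+\gamma\,\|(P\Phi)^\top v\|^2. \tag{4}$$

If the left side vanishes, so do both terms on the right. Every vector orthogonal to the columns of $\Phi$ is therefore orthogonal to the columns of $\gamma P\Phi$, which means that

$$\gamma P\Phi=\Phi M\quad\text{for some } M\in\mathbb R^{d\times d}. \tag{5}$$

Substituting (5) into (2) gives $L=M$.

Now let $Lu=\lambda u$ with $0\ne u\in\mathbb C^d$. Then $f:=\Phi u$ is nonzero, and $\lambda f=\gamma Pf$ by (5). Each entry of $Pf$ is an average of entries of $f$, so $|\lambda|\,\|f\|_\infty\le\gamma\|f\|_\infty$. Hence $|\lambda|\le\gamma$.

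Consequently $I-L$ is invertible, so (1) has a fixed point, and $\theta_t-\theta_{\mathrm{LSPE}}=L^t(\theta_0-\theta_{\mathrm{LSPE}})\to0$. ∎

### A.2 KROPE Bellman Completeness

Equations (4) and (5) were derived from (3) alone. They hold for every KROPE representation, whatever its rank.

#### A.2.1 Supporting Results

**Lemma 1.** *The kernel $k^{\pi_e}$ is well defined, and a KROPE representation exists.*

*Proof.* The map $K\mapsto K_1+\gamma PKP^\top$ is a $\gamma$-contraction in the entrywise maximum norm. Its unique fixed point is $K=\sum_{t\ge0}\gamma^tP^tK_1(P^t)^\top$. This matrix is positive semidefinite, because $K_1$ is the Gram matrix of the functions $\chi_x$. Take $\Phi=K^{1/2}$. ∎

**Lemma 2.** *If $\Phi$ is a KROPE representation, then $g\circ r\in\operatorname{Span}(\Phi)$ for every $g:\mathbb R\to\mathbb R$.*

*Proof.* Let $v$ be orthogonal to $\operatorname{Span}(\Phi)$. By (4), the step function $h:=\sum_xv_x\chi_x$ vanishes almost everywhere. For each reward value $c$, put $w_c:=\sum_{x:\,r(x)=c}v_x$.

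Suppose some $w_c$ is nonzero, and take the smallest such $c$. Then $h=w_c$ on a short interval to the right of $c/R$, a contradiction. So all $w_c$ vanish, and $v^\top(g\circ r)=\sum_cg(c)w_c=0$. As this holds for every $v$ orthogonal to $\operatorname{Span}(\Phi)$, the claim follows. ∎

#### A.2.2 Main Results

**Theorem 2.** *(a) For every KROPE representation $\Phi$, the class $\operatorname{Span}(\Phi)$ is Bellman complete. (b) The reward is constant on each group of the KROPE abstraction. If distinct groups have distinct rewards, then $\mathcal F$ is Bellman complete.*

*Proof.* (a) By (5), $\mathcal T(\Phi\theta)=r+\Phi M\theta$. By Lemma 2, $r\in\operatorname{Span}(\Phi)$.

(b) Take $\Phi$ from Lemma 1. Since $d_{\mathrm{KROPE}}(x,y)=\|\phi(x)-\phi(y)\|^2$, the groups are the level sets of $\phi$. Every function in $\operatorname{Span}(\Phi)$, including $r$, is therefore constant on each group.

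If distinct groups have distinct rewards, then each $f\in\mathcal F$ has the form $g\circ r$, and so lies in $\operatorname{Span}(\Phi)$ by Lemma 2. By (a), $\mathcal Tf$ lies in $\operatorname{Span}(\Phi)$ too, so it is constant on each group. Its values stay in the required interval, because $b+\gamma\frac{b}{1-\gamma}=\frac{b}{1-\gamma}$ for $b\in\{r_{\min},r_{\max}\}$. Thus $\mathcal Tf\in\mathcal F$. ∎

*Proof of Corollary 1.* By Theorem 2(a), $\mathcal T(\Phi\theta_t)=\Phi\theta'$ for some $\theta'$. Substituting this into (1) gives $\theta_{t+1}=\theta'$. The error bound follows from

$$\Phi\theta_{t+1}-q^{\pi_e}=\gamma P(\Phi\theta_t-q^{\pi_e}).$$

By Lemma 2, the all-ones vector is $\mathbf 1=\Phi u$ for some $u\neq0$. Then $\Phi Lu=\gamma P\mathbf 1=\gamma\Phi u$, and injectivity of $\Phi$ gives $Lu=\gamma u$. Together with Theorem 1, this shows that the spectral radius of $L$ equals $\gamma$. ∎
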